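\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ovl}[1]{\overline{#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Payoffs, initial conditions and the limits of efficiency\\ in the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the volatility $\sigma^2$ of the two-strategy Minority Game,
with $N$ agents and $P=\alpha N$ information patterns, can be lowered by
changing the payoff, the learning rates and the initial scores, when the last
two are chosen independently of the strategies. We prove that {\em i)} as
$\alpha\to0$, no common payoff rule gives $\sigma^2$ below
$[1/(\pi e^2)-o(1)]P$, at any learning rates and at any time. The maximally
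magnetized state of Marsili and Challet has $\sigma^2\simeq P/3$, so it can be
improved at most by a constant factor. We then find, for every $\alpha$, the
exact infimum of $\sigma^2/N$ over the stationary states of the slow learning
limit, for monotone payoffs that are bounded plus Lipschitz, and for bounded
initial conditions and ratios of learning rates. Within this class {\em ii)}
the maximally magnetized state gives the infimum for
$\alpha<\alpha_c\simeq0.3374$; {\em iii)} the linear payoff is optimal from
$\alpha_c$ up to a second threshold $\alpha_*\simeq6.19$; and {\em iv)} beyond
$\alpha_*$ it is not. There the optimum is $\sigma^2/N=1-\Phi_*/\alpha$ with
$\Phi_*\simeq1.066$, and it is reached by shifting the attendance at which the
payoff changes sign.
\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game (MG) \cite{CZ} agents who never communicate coordinate
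through one public payoff signal. The volatility $\sigma^2$ measures what they
waste. For the linear payoff it was computed by the replica method in
Ref.~\cite{CMZ}, which located a phase transition at
$\alpha=P/N=\alpha_c\simeq0.3374$.

Marsili and Challet \cite{MC} analyzed two ways of acting on the outcome. The
first is the initial condition. Below $\alpha_c$ a uniform initial preference
for one strategy lowers the volatility. An infinitely strong preference leads to
their maximally magnetized stationary state (MMSS), where $\sigma^2/N$ is linear
in $\alpha$ as $\alpha\to0$. Heimel and Coolen \cite{HC} found the same scaling
in the batch game. The second is the payoff function: Appendix A of
Ref.~\cite{MC} gives the stationarity conditions and a Hamiltonian for a
non-linear payoff $g$.

Other work has examined particular choices. Simulations show that the volatility
depends on the shape of the distribution of initial scores \cite{GCS,YTW}.
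Several non-linear payoffs have been studied numerically \cite{LVS,YTW} and with
generating functionals \cite{PC}. We know of no result which says how much the
best choice could gain.

Our aim is to answer this question, and we do so in two steps. First we discard
the dynamics, and count the configurations which a common signal can produce by
comparing volumes in a tiling of a zonotope \cite{Shep}. Secondly we take the
slow learning limit, in which the MMSS was derived, and optimize over payoffs
and initial conditions together. This step uses Gaussian comparison
\cite{Gordon,TOH} and a universality theorem \cite{HS}. It is close in spirit to
the search for the best convex loss or penalty in high-dimensional regression
\cite{BBEY,CM}.

Our results, for two strategies per agent and $N\to\infty$, are the following.
\begin{enumerate}
\item Let initial scores and learning rates be arbitrary but independent of the
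strategies. As $\alpha\to0$, every common payoff rule gives
$\sigma^2\ge[1/(\pi e^2)-o(1)]P$ at all times. Infinite learning rates are
included, and the rule may use the whole history and all the strategies
(Theorem~\ref{th1}).
\item In the slow learning limit, every stationary state has
$\sigma^2/N\ge v_*(\alpha)-o(1)$, with $v_*$ given by Eq.~(\ref{front}). Here
the payoff is monotone, changes sign at one point and is bounded plus Lipschitz.
Initial conditions and ratios of learning rates are bounded and independent of
the strategies (Theorem~\ref{th2}).
\item The second bound is sharp for every $\alpha$. It is the volatility of the
MMSS for $\alpha<\alpha_c$, and that of the linear game for
$\alpha_c\le\alpha\le\alpha_*\simeq6.19$. For $\alpha>\alpha_*$ an explicit
shifted payoff attains it and strictly beats the linear game (Theorem~\ref{th3}).
\end{enumerate}

\section{The Model}

Agent $i=1,\dots,N$ has two strategies $a_{\pm,i}\in\{\pm1\}^P$, whose entries
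are independent fair signs. At time $t$ a pattern $\mu(t)$ is drawn uniformly
from $\{1,\dots,P\}$. Independently, each agent draws $s_i(t)=\pm1$ with
probability proportional to $e^{\Gamma_iU_{s,i}(t)}$, where
$\Gamma_i\in(0,\infty]$. For $\Gamma_i=\infty$ ties are broken by a fair coin.
The attendance is $A(t)=\sum_ia^{\mu(t)}_{s_i(t),i}$ and the scores follow
\begin{equation}
U_{s,i}(t+1)=U_{s,i}(t)-a^{\mu(t)}_{s,i}R(t).\label{upd}
\end{equation}
The usual choices are $R=A/P$ and $R=\sign A$. A {\em common payoff rule} is any
way of determining the number $R(t)$ from the strategies and from the play up to
and including time $t$. Discounting of scores and corrections for market impact
are not of this form.

Let $\xi_i=(a_{+,i}-a_{-,i})/2$ be the columns of the $P\times N$ matrix $\Xi$,
and let $\Omega=\sum_i(a_{+,i}+a_{-,i})/2$. Put
$q_i=[U_{+,i}(0)-U_{-,i}(0)]/2$. By Eq.~(\ref{upd}), at every time there is a
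vector $c\in\R^P$ such that the mean of $s_i$ is
\begin{equation}
m_i(c)=\tanh[\Gamma_i(q_i+\xi_i\cdot c)].\label{mc}
\end{equation}
For $m\in[-1,1]^N$ let $\langle\cdots\rangle_m$ be the average over independent
signs $s_i$ with means $m_i$, and set
\begin{equation}
\sigma^2(m)=\frac1P\left\langle|\Omega+\Xi s|^2\right\rangle_m .\label{s2}
\end{equation}
At $m=m(c)$ this is the expectation of $A(t)^2$ given the past. A lower bound
valid for all $c$ therefore also bounds the long-time average of $A(t)^2$, by
the law of large numbers for martingales.

We let $N\to\infty$ with $P/N\to\alpha>0$, and ``w.h.p.'' means with probability
tending to one over the strategies. An over-line is an average over $\mu$,
$|\cdot|$ is the Euclidean norm and $\|h\|^2=\ovl{h^2}$. Constants $C$ may change
from line to line. Define
\[
h(m)=\frac{\Omega+\Xi m}{\sqrt N},\qquad Q(m)=\frac1N\sum_im_i^2 .
\]
W.h.p.\ $|\Omega|=O(N)$, the operator norm of $\Xi$ is $O(\sqrt N)$, and
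$|\xi_i|^2/P=1/2+o(1)$ for all $i$. Hence, uniformly in $m$, $\|h(m)\|\le C$ and
\begin{equation}
\frac{\sigma^2(m)}N=\|h(m)\|^2+\frac{1-Q(m)}2+o(1).\label{s2b}
\end{equation}

\section{A bound for arbitrary dynamics}
\label{secA}

In this section $q_i$ and $\Gamma_i$ may be any functions of $\Xi$. We only
require that they be chosen without knowledge of $\Omega$.

\subsection{Cells and tiles}

Given $b\in\R^N$, consider the hyperplanes $b_i+\xi_i\cdot c=0$ in $\R^P$. Call
$b$ {\em generic} if hyperplanes with a common point always have linearly
independent normals. Almost every $b$ is generic. A {\em cell} is a vector
$s\in\{\pm1\}^N$ such that $s_i(b_i+\xi_i\cdot c)>0$ for some $c$ and all $i$.
A {\em basis} is a set $B$ of $P$ agents with linearly independent $\xi_i$. Its
hyperplanes meet at a vertex $c_B$, and its {\em tile} is
\[
Z_B=\{\Xi m:\ |m_i|\le1\text{ for }i\in B,\quad
m_i=\sign(b_i+\xi_i\cdot c_B)\text{ for }i\notin B\}.
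\]
The tile has volume $2^P|\det(\xi_i)_{i\in B}|$. It is the subdifferential at
$c_B$ of the convex function $\sum_i|b_i+\xi_i\cdot c|$. For generic $b$
distinct bases have distinct vertices. Since subdifferentials are monotone,
distinct tiles then have disjoint interiors.

If each point $\Xi s$ has a large tile of its own nearby, these points cannot be
dense. The difficulty is that, among exponentially many bases, some may have a
very small determinant. Appendix~\ref{appA} shows how to exchange them for
better ones, and proves the following.

\begin{lemma}\label{lem1}
Let $\alpha$ be smaller than an absolute constant and let $\delta\in(0,1)$.
W.h.p., for every generic $b$, one can assign a basis $B(s)$ to each cell with
$|\Xi s|<N/4$ so that
\begin{enumerate}
\item $\vol Z_{B(s)}\ge e^{-o(N)}(1-\delta)^P(2P/e)^{P/2}$;
\item every point of $Z_{B(s)}$ is within $\Delta=CP\sqrt{\log(1/\alpha)}$ of
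$\Xi s$, where $C$ is absolute;
\item each basis is assigned to at most $e^{o(N)}$ cells.
\end{enumerate}
The event depends only on $\Xi$, and the error terms are uniform in $b$.
\end{lemma}

Let $V(\rho)=e^{o(N)}(2\pi e\rho^2/P)^{P/2}$ be the volume of a ball of radius
$\rho$ in $\R^P$. Comparing volumes gives, for $\rho<N/4$,
\begin{equation}
\#\{\text{cells with }|\Xi s|\le\rho\}\le
\frac{e^{o(N)}\,V(\rho+\Delta)}{(1-\delta)^P(2P/e)^{P/2}} .\label{count}
\end{equation}

\subsection{The lower bound}

Fix $\kappa<\kappa'<1/(\pi e^2)$, and put $r=\sqrt{\kappa'}P$ and
$\rho_0=\sqrt{NP/2}$. Given $\Xi$, the $\Omega^\mu$ are independent. Each is a
sum of fair signs, one for every $i$ with $\xi_i^\mu=0$. W.h.p.\ there are
$N/2+O(\sqrt{N\log N})$ such $i$ for every $\mu$.

Call $\Omega$ typical if $\big||\Omega|^2/\rho_0^2-1\big|\le N^{-1/4}$ and
$\max_\mu|\Omega^\mu|\le N^{0.6}$. This holds w.h.p. By Stirling's formula each
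typical value has conditional probability at most
\[
e^{o(N)}\,2^P(\pi N)^{-P/2}e^{-P/2}=e^{o(N)}\,2^P/V(\rho_0).
\]
The possible values lie in a translate of $(2\mathbb Z)^P$, so a ball of radius
$r$ contains at most $2^{-P}V(r+\sqrt P)$ of them.

Fix a generic $b$, which may depend on $\Xi$. If $\Omega$ is typical and
$|\Omega+\Xi s|\le r$, then $|\Xi s|\le\rho_0+r+o(N)$, which is below $N/4$ for
small $\alpha$. By Eq.~(\ref{count}), the conditional probability that this
happens for some cell is at most
\begin{equation}
e^{o(N)}\,\frac{V(\rho_0+r+\Delta)}{V(\rho_0)}\,
\frac{V(r)}{(1-\delta)^P(2P/e)^{P/2}}
\le e^{o(N)}\left[\frac{1+C\sqrt{\alpha\log(1/\alpha)}}{1-\delta}
\sqrt{\pi e^2\kappa'}\right]^P .\label{first}
\end{equation}
For small $\delta$ and $\alpha$ this tends to zero, uniformly in $b$.

It remains to include the randomness of the agents' choices. Suppose first that
all $\Gamma_i$ are finite. Let $L_i$ be independent variables with
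${\rm Prob}\{L_i>-x\}=(1+\tanh x)/2$, and take $b_i=q_i+L_i/\Gamma_i$, which is
almost surely generic. For each $c$, the vector with entries
$\sign(b_i+\xi_i\cdot c)$ is almost surely a cell, and its law is that of $s$
under $\langle\cdots\rangle_{m(c)}$. Hence
\[
\inf_c\sigma^2(m(c))\ge\kappa'P\;
{\rm Prob}_L\{\text{all cells have }|\Omega+\Xi s|>r\}.
\]
By Eq.~(\ref{first}) and Markov's inequality, the last factor is w.h.p.\ at
least $\kappa/\kappa'$. The failure probability is small uniformly in $q_i$ and
$\Gamma_i$.

If some $\Gamma_i$ are infinite, replace them by a finite number $M$. An
inequality $\sigma^2(m(c))<\kappa P$ persists for all large $M$, so Fatou's lemma
gives the same bound on its probability. We have proved:

\begin{theorem}\label{th1}
For every $\kappa<1/(\pi e^2)$ there is $\alpha_0>0$ with the following
property. Let $\alpha<\alpha_0$, and let $q_i\in\R$ and $\Gamma_i\in(0,\infty]$
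be arbitrary functions of $\Xi$. Then w.h.p.
\[
\inf_{c\in\R^P}\sigma^2(m(c))\ge\kappa P .
\]
In particular the volatility is at least $\kappa P$ at all times, under every
common payoff rule.
\end{theorem}

\section{Stationary states}
\label{secB}

We now take $R(t)=g(A(t)/\sqrt N)$ and $\Gamma_i=\Gamma\gamma_i$. The {\em slow
learning limit} is $\Gamma\to0$ at fixed $N$ and fixed $y_i=\Gamma_iq_i$. We
make two assumptions.
\begin{itemize}
\item[(H1)] The function $g$ does not depend on $N$. It is nondecreasing,
negative to the left and positive to the right of some point $x_0$, and it is
the sum of a bounded and a Lipschitz function.
\item[(H2)] The numbers $\gamma_i$ and $y_i$ are non-random, with
$1/K\le\gamma_i\le K$ and $|y_i|\le K$. The constant $K$ is arbitrary but does
not depend on $N$.
\end{itemize}
Both the sign payoff and the linear payoff satisfy (H1). Random $\gamma_i,y_i$
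which are independent of the strategies are covered by conditioning.

After absorbing $\Gamma$ into $c$ and into time, the averaged dynamics is
\begin{equation}
m_i(c)=\tanh(y_i+\gamma_i\xi_i\cdot c),\qquad
\frac{dc}{d\tau}=-p(m(c)),\qquad
p^\mu(m)=\left\langle g\!\left(\frac{(\Omega+\Xi s)^\mu}{\sqrt N}\right)\right\rangle_m .
\label{ode}
\end{equation}
A {\em stationary state} is a point $m$ in the closure of $\{m(c):c\in\R^P\}$
such that
\begin{equation}
\ovl{p(m)\,[h(m')-h(m)]}\ge0\qquad\text{for all }m'\in[-1,1]^N.\label{stat}
\end{equation}
This says that an agent with $\xi_i\cdot p\ne0$ is frozen at
$m_i=-\sign(\xi_i\cdot p)$, which is the condition of Ref.~\cite{MC},
Appendix A. The limit of any convergent trajectory $m(c(\tau))$ is a stationary
state. Such states always exist: solve $\eta c=-p(m(c))$ by Brouwer's theorem
and let $\eta\downarrow0$ along a subsequence.

\subsection{The candidate curve}

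Let $z$ be a standard Gaussian variable, with density $\varphi$. Let
$m_{\zeta,\epsilon}(z)$ be $(z+\epsilon)/\zeta$ truncated to $[-1,1]$. These are
the profiles which appear in the replica calculation of Ref.~\cite{MC}. Put
\[
n(\zeta,\epsilon)={\rm Prob}\{|z+\epsilon|<\zeta\},\qquad
Q(\zeta,\epsilon)=\E\,m_{\zeta,\epsilon}^2 .
\]
Integration by parts gives $\E[z\,m_{\zeta,\epsilon}]=n/\zeta$. We omit
$\epsilon$ when it is zero.

The function $\zeta^2[1+Q(\zeta)]=\zeta^2+\E\min(z^2,\zeta^2)$ increases from
$0$ to $\infty$. Let $\zeta_\alpha$ be the point where it equals $\alpha$. One has
\[
\zeta^2(1+Q)-n=\zeta\,[\zeta(2-n)-2\varphi(\zeta)],
\]
and the bracket has derivative $2-n>0$. So it has a single zero
$\zeta_c\simeq0.436$, which defines $\alpha_c=n(\zeta_c)\simeq0.3374$. Note that
$n(\zeta_\alpha)>\alpha$ exactly when $\alpha<\alpha_c$.

Next define
\begin{equation}
\Phi(\zeta)=[1+Q(\zeta)]\,n(\zeta)-\frac{n(\zeta)^2}{2\zeta^2}.
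\end{equation}
Differentiation gives
\[
\frac{\Phi'(\zeta)}{2\varphi(\zeta)(1+Q)}
=1-\frac{n}{1+Q}\int_0^1x^2e^{\zeta^2(1-x^2)/2}\,dx .
\]
Since $n$ increases and $Q$ decreases, the subtracted term increases from $0$ to
$\infty$. Hence $\Phi$ increases strictly up to a point $\zeta_*$ and decreases
strictly afterwards. Evaluating the formulas at $\zeta=1$ shows that
$\zeta_c<1<\zeta_*$. Numerically,
\[
\zeta_*\simeq2.29,\qquad\Phi_*=\Phi(\zeta_*)\simeq1.066,\qquad
\alpha_*=\zeta_*^2[1+Q(\zeta_*)]\simeq6.19 .
\]

For $\alpha<\alpha_c$ the equations
\begin{equation}
n(\zeta,\epsilon)=\alpha=\zeta^2[1+Q(\zeta,\epsilon)]\label{mmss}
\end{equation}
have a solution $(\zeta_M,\epsilon_M)$ with $\epsilon_M>0$. Indeed, along the
curve $n(\zeta,\epsilon)=\alpha$ the right-hand side is below $\alpha$ at
$\epsilon=0$ and above $\alpha$ at $\zeta=\sqrt\alpha$. We write
$Q_M=Q(\zeta_M,\epsilon_M)$. We shall see in Sec.~\ref{secC} that the solution
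is unique and describes the MMSS. Our candidate for the least volatility is
\begin{equation}
v_*(\alpha)=
\begin{cases}
(1-Q_M)/2,&\alpha<\alpha_c,\\
1-\Phi(\zeta_\alpha)/\alpha,&\alpha_c\le\alpha\le\alpha_*,\\
1-\Phi_*/\alpha,&\alpha>\alpha_* .
\end{cases}\label{front}
\end{equation}
We record that, at $\zeta=\zeta_\alpha$,
\begin{equation}
1-\frac{\Phi}{\alpha}=\frac{1+Q}2\Big(1-\frac n\alpha\Big)^2+\frac{1-Q}2 .\label{lin}
\end{equation}
For $\alpha\ge\alpha_c$ this is the volatility found in Ref.~\cite{CMZ}. It also
shows that $v_*<1$.

\subsection{Reduction to a variational problem}

Let $G(x)=\int_{x_0}^xg$ and $G_D(x)=\E\,G(x+\sqrt D z)$. Then $\ovl{G_D(h)}$ is
the Hamiltonian $H_g$ of Ref.~\cite{MC}. We first check that a stationary state
$m$ nearly minimizes it, with $D=D(m)=[1-Q(m)]/2$.

Let $X^\mu=[\Xi(s-m)]^\mu/\sqrt N$. Convexity of $G$ and Eq.~(\ref{stat}) give
\[
\ovl{\langle G(h(m')+X)\rangle_m}\ge\ovl{\langle G(h(m)+X)\rangle_m}
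\qquad\text{for all }m'.
\]
Each $X^\mu$ is a sum of independent centered terms of size at most $2/\sqrt N$,
with variance $D^\mu=N^{-1}\sum_i(\xi_i^\mu)^2(1-m_i^2)\le1$. By the central
limit theorem its quadratic Wasserstein distance from $\sqrt{D^\mu}z$ is
uniformly $o(1)$. The matrix with entries $(\xi_i^\mu)^2-1/2$ has norm
$O(\sqrt N)$ w.h.p., so $\ovl{(D^\mu-D(m))^2}=O(1/N)$ uniformly in $m$. Finally
$|G(x)-G(x')|\le C(1+|x|+|x'|)|x-x'|$. It follows that, for any $D\in[0,1/2]$,
\begin{equation}
\ovl{G_D(h(m))}\le\min_{m'}\ovl{G_D(h(m'))}+C\sqrt{|D-D(m)|}+o(1).\label{near}
\end{equation}
As $[0,1/2]$ is compact, it suffices to prove the following statement.

\begin{quote}
$(\star)$ For each $D\in[0,1/2]$ and $\eta>0$ there is $\delta>0$ such that,
w.h.p., every stationary state which minimizes $\ovl{G_D(h)}$ to within $\delta$
has $\sigma^2/N\ge v_*(\alpha)-\eta$.
\end{quote}

By passing to subsequences we may assume that the empirical law of
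$(\gamma_i,y_i)$ converges to the law of a pair $(\gamma,y)$. Let $z$ and $x$ be
standard Gaussians, with $z$ independent of $(\gamma,y)$. In the limit problem
$m\in[-1,1]$ is a random variable coupled to $(\gamma,y,z)$, and $h$ is a random
variable coupled to $x$. For these we use $\|\cdot\|$ for the $L^2$ norm, and put
\[
Q=\E\,m^2,\qquad\chi=\E[zm],\qquad\omega=\sqrt{(1+Q)/2},\qquad
v(m,h)=\|h\|^2+\frac{1-Q}2 .
\]
The pair $(m,h)$ is {\em feasible} if
\begin{equation}
\|h-\omega x\|\le\frac\chi{\sqrt{2\alpha}},\label{feas}
\end{equation}
and {\em strictly feasible} if the inequality is strict. By tightness and
Fatou's lemma, the laws of feasible pairs form a compact set on which $v$, and
the costs below, are lower semicontinuous. Appendix~\ref{appB} derives the next
lemma from published results.

\begin{lemma}\label{lem2}
Let $F$ be convex and tend to $+\infty$ at $\pm\infty$, with $F'$ bounded plus
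Lipschitz. Let $f(\gamma,y,m)$ be continuous. Then w.h.p.
\[
\min_{m\in[-1,1]^N}\Big\{\ovl{F(h(m))}+\frac1N\sum_if(\gamma_i,y_i,m_i)\Big\}
\ge\min_{\rm feasible}\{\E F(h)+\E f(\gamma,y,m)\}-o(1).
\]
If $f$ is convex in $m$, the two minima differ by $o(1)$ w.h.p.
\end{lemma}

By (H1), $G_D$ has a unique minimizer $h_0\in\R$. This is the attendance at
which the agents aim. There are two cases, according to whether the constant
$h_0$ belongs to a strictly feasible pair. For $h=h_0$, Eq.~(\ref{feas}) reads
\begin{equation}
T(m)\equiv\chi-\sqrt{\alpha(1+Q+2h_0^2)}\ge0 .\label{T}
\end{equation}
On variables bounded by one, $T$ is strongly concave in $L^2$, with gradient
\begin{equation}
\nabla T=z-\zeta m,\qquad\zeta=\sqrt{\alpha/(1+Q+2h_0^2)} .\label{gradT}
\end{equation}
For $\alpha=\alpha_c$ and $h_0=0$, the profile $m_{\zeta_c}$ satisfies the first
order condition for a maximum, and $T(m_{\zeta_c})=0$. Hence $T>0$ is possible
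only if $\alpha<\alpha_c$. When $h_0=0$ it is possible for every such $\alpha$.

\subsection{The target is not strictly feasible}
\label{secout}

Let ${\cal E}(\theta)$ be the minimum of $\E G_D(h)+\theta v$ over feasible
pairs. Apply Lemma~\ref{lem2} at $\theta=0$ and at $\theta>0$, and use
Eq.~(\ref{s2b}). W.h.p.\ every $m$ which minimizes $\ovl{G_D(h)}$ to within
$\delta$ satisfies
\begin{equation}
\theta\,\sigma^2(m)/N\ge{\cal E}(\theta)-{\cal E}(0)-\delta-o(1).\label{pert}
\end{equation}
The quotient $[{\cal E}(\theta)-{\cal E}(0)]/\theta$ is at least the value of $v$
at a minimizer for $\theta$. As $\theta\downarrow0$, limit points of these
minimizers minimize $\E G_D(h)$. So $(\star)$ follows if $v\ge v_*$ at every
feasible minimizer $(m,h)$ of $\E G_D(h)$.

For such a minimizer, no pair $(m',h)$ is strictly feasible. If $h=h_0$ this is
our assumption. Otherwise we could move $h$ slightly towards $h_0$ and lower the
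cost. Thus $m$ maximizes
\[
\frac{\chi}{\sqrt{2\alpha}}-\|h-\omega x\|
\]
at fixed $h$, and the maximum is zero. Moreover $\chi>0$. Indeed, if $\chi=0$,
then $\sqrt Q\sign z$ does better when $Q>0$, and a small multiple of $\sign z$
does better when $Q=0$.

The functional is therefore differentiable at $m$. Its gradient is a positive
multiple of $z-\zeta m$, where
\[
\zeta=\sqrt{\frac\alpha{1+Q}}\,\cos\phi,\qquad
\cos\phi=\frac{\E[x(\omega x-h)]}{\|\omega x-h\|}\in[-1,1].
\]
Since equality holds in Eq.~(\ref{feas}), expanding $\|h\|^2$ gives
\[
v=1-\frac{(1+Q)\zeta\chi}\alpha+\frac{\chi^2}{2\alpha}.
\]
If $\zeta\le0$ then $v\ge1>v_*$. If $\zeta>0$, the first order condition forces
$m=m_\zeta(z)$, and $\cos\phi\le1$ forces $\zeta\le\zeta_\alpha$. Thus
\begin{equation}
v=1-\frac{\Phi(\zeta)}\alpha,\qquad0<\zeta\le\zeta_\alpha .\label{curve}
\end{equation}
The payoff function enters only through the single number $\zeta$.

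For $\alpha\ge\alpha_c$, Eq.~(\ref{curve}) and the shape of $\Phi$ give
$v\ge v_*$. For $\alpha<\alpha_c$ they give, with Eq.~(\ref{lin}),
\begin{equation}
v\ge\frac{1-Q(\zeta_\alpha)}2 .\label{left}
\end{equation}
We compare this with $v_*$ in Sec.~\ref{secM}.

\subsection{The target is strictly feasible}
\label{secin}

Here $\alpha<\alpha_c$, the minimum of $\ovl{G_D(h)}$ is degenerate, and the
initial condition selects the state. Let $m$ be a stationary state as in
$(\star)$. We call a quantity {\em small} if it tends to zero when $N\to\infty$
and then $\delta\to0$.

{\em There is room around the target.} For some $\varepsilon>0$, Eq.~(\ref{T})
has a solution bounded by $1-\varepsilon$. Apply Lemma~\ref{lem2} with
$F=(h-h_0)^2$ and $f=(|m|-1+\varepsilon)_+^2$, and truncate the minimizer. This
gives $m^0\in[-1+\varepsilon,1-\varepsilon]^N$ with $\|h(m^0)-h_0\|=o(1)$.

For i.i.d.\ symmetric sub-Gaussian entries and $\alpha<1$, Ref.~\cite{LPRTV}
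shows that w.h.p.\ $\sum_i|\xi_i\cdot w|\ge N|w|/C$ for all $w\in\R^P$. So the
point $m^w$ with entries $m_i^0+\varepsilon\sign(\xi_i\cdot w)$ satisfies
\begin{equation}
\ovl{w\,[h(m^w)-h_0]}\ge\varrho\|w\|,\label{room}
\end{equation}
with a constant $\varrho>0$ that does not depend on $w$ or $\delta$.

{\em The state reaches the target.} By Lemma~\ref{lem2},
$\ovl{G_D(h(m))}-G_D(h_0)$ is small. As $G_D$ is convex with a unique minimizer,
$\ovl{|h(m)-h_0|}$ is small. We need the same in the norm $\|\cdot\|$.

Since $X^\mu$ has variance at most one, (H1) gives a constant $C_1$ such that
$p^\mu(h^\mu-h_0)>0$ whenever $|h^\mu-h_0|>C_1$. Combining Eqs.~(\ref{stat}) and
(\ref{room}) at $w=-p$ gives
\[
\varrho\|p\|\le\ovl{p\,[h_0-h(m)]}\le
\|p\|\Big(C_1\,\ovl{|h(m)-h_0|}\Big)^{1/2}.
\]
Hence $p=0$. Then $|h^\mu-h_0|\le C_1$ for all $\mu$, so $\|h(m)-h_0\|$ is small.

{\em The state minimizes a relative entropy.} Put
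\[
\psi(\gamma,y,m)=\frac1\gamma\int_0^m(\artanh x-y)\,dx,\qquad
\Psi(m)=\frac1N\sum_i\psi(\gamma_i,y_i,m_i).
\]
By (H2) these functions are bounded. By Eq.~(\ref{ode}), a point $m=m(c)$ satisfies
\begin{equation}
\Psi(m')-\Psi(m)\ge\ovl{w\,[h(m')-h(m)]}\qquad\text{for all }m',\label{sub}
\end{equation}
where $w$ is a multiple of $c$. If $\|h(m)-h_0\|\le\varrho/2$, the choice
$m'=m^w$ shows that $\|w\|\le C$. By approximation, Eq.~(\ref{sub}) therefore
holds for our stationary state too, with some $\|w\|\le C$.

Let ${\cal J}(\theta)=\min\{\E\psi+\theta Q:\ T\ge0\}$. Take for $m'$ the
minimizer of $\Lambda\|h-h_0\|^2+\Psi$. Lemma~\ref{lem2} gives
$\Psi(m')\le{\cal J}(0)+o(1)$ and $\|h(m')-h_0\|\le C/\sqrt\Lambda$. Since
$\Lambda$ is arbitrary, Eq.~(\ref{sub}) shows that $\Psi(m)\le{\cal J}(0)$ up to
a small error.

Now use Lemma~\ref{lem2} with $F=\Lambda(h-h_0)^2$ and $f=\psi+\theta m^2$. By
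compactness its right-hand side tends to ${\cal J}(\theta)$ as
$\Lambda\to\infty$. Hence $\Psi(m)+\theta Q(m)\ge{\cal J}(\theta)$ up to a small
error. Subtracting, for each real $\theta$,
\[
\theta\,Q(m)\ge{\cal J}(\theta)-{\cal J}(0)-\text{small}.
\]
By strict convexity the problem ${\cal J}(0)$ has a unique minimizer $m^\circ$.
Writing $Q^\circ=\E(m^\circ)^2$, compactness gives ${\cal J}'(0)=Q^\circ$. Letting
$\theta\to0$ from both sides, we conclude that
\begin{equation}
\frac{\sigma^2(m)}N=h_0^2+\frac{1-Q^\circ}2+\text{small}.\label{inside}
\end{equation}

{\em Shape of the minimizer.} Strict feasibility provides a Lagrange multiplier
$\lambda\ge0$ for the constraint $T\ge0$. It is positive, since the
unconstrained minimizer $\tanh y$ has $\chi=0$. So $T(m^\circ)=0$. By
Eq.~(\ref{gradT}), $m^\circ$ minimizes $\psi-\lambda(zm-\zeta m^2/2)$ pointwise.
As $\psi$ is convex, $m^\circ$ is nondecreasing and $(1/\zeta)$-Lipschitz in $z$.
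Furthermore
\begin{equation}
\zeta\chi=\alpha,\qquad\zeta^2(1+Q^\circ)\le\alpha,\qquad
h_0^2+\frac{1-Q^\circ}2=\frac\alpha{2\zeta^2}-Q^\circ .\label{shape}
\end{equation}

\subsection{Optimality of the maximally magnetized state}
\label{secM}

Both remaining cases follow from one inequality.

\begin{lemma}\label{lem3}
Let $\alpha<\alpha_c$ and $\zeta>0$. Let $m(\gamma,y,z)\in[-1,1]$ be
nondecreasing and $(1/\zeta)$-Lipschitz in $z$, with $\zeta\chi\ge\alpha$ and
$\zeta^2(1+Q)\le\alpha$. Then $\alpha/(2\zeta^2)-Q\ge(1-Q_M)/2$.
\end{lemma}

We first compare the truncated linear profiles among themselves. Both
$1-Q(\zeta_M,\epsilon)$ and $n(\zeta_M,\epsilon)$ have negative derivative for
$\epsilon>0$. So there is $\lambda>0$ such that the even function
\[
Y(\epsilon)=1-Q(\zeta_M,\epsilon)-\lambda\,n(\zeta_M,\epsilon)
\]
is stationary at $\epsilon_M$. We claim that this is its global minimum. Indeed
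\[
e^{\epsilon^2/2}[Y(\epsilon)-Y(\epsilon_M)]
=2\int_0^\infty W(x)\varphi(x)\cosh(\epsilon x)\,dx,\qquad
W(x)=\Big(1-\lambda-\frac{x^2}{\zeta_M^2}\Big)1_{x<\zeta_M}-Y(\epsilon_M).
\]
The function $W$ decreases on $[0,\zeta_M)$ and is constant afterwards. It
therefore changes sign at most twice, and two changes can only occur in the
order $+,-,+$.

The integral is a power series in $\epsilon^2$ whose coefficients are positive
multiples of the even moments of $W\varphi$. We use two forms of Descartes' rule
\cite{PS}. The moments of a function on $(0,\infty)$ change sign no more often
than the function. A power series has no more positive zeros, counted with
multiplicity, than its coefficients have sign changes.

The double zero at $\epsilon_M$ exhausts this allowance. So
$Y-Y(\epsilon_M)$ never changes sign, and $W$ ends with a positive value, that
is $Y(\epsilon_M)<0$. Since $Y(\infty)=0$, the claim follows.

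Next let $m(z)\in[-1,1]$ be any nondecreasing $(1/\zeta_M)$-Lipschitz function.
With $k=\lambda\zeta_M/2$,
\[
1-m^2-\lambda\zeta_Mzm=1+k^2z^2-(m+kz)^2 .
\]
The increasing function $m+kz$ vanishes at some $z_1$. Replace $m$ by the line of
slope $1/\zeta_M$ through $(z_1,m(z_1))$, truncated to $[-1,1]$. This cannot
decrease $|m+kz|$ at any point. Hence
$1-Q-\lambda\zeta_M\chi\ge\min Y=1-Q_M-\lambda\alpha$. Averaging over
$(\gamma,y)$, we find for all nondecreasing $(1/\zeta_M)$-Lipschitz profiles that
\begin{equation}
\zeta_M\chi\ge\alpha\quad\Longrightarrow\quad Q\le Q_M .\label{ext}
\end{equation}

Now take $m$ as in the lemma. If $\zeta\ge\zeta_M$, then
$Q\le\alpha/\zeta^2-1\le Q_M$, and so
$\alpha/(2\zeta^2)-Q\ge(1-Q)/2\ge(1-Q_M)/2$. If $\theta=\zeta/\zeta_M<1$, then
Eq.~(\ref{ext}) applies to $\theta m$ and gives $Q\le Q_M/\theta^2$. Therefore
\[
\frac\alpha{2\zeta^2}-Q\ge\frac{1+Q_M}{2\theta^2}-\frac{Q_M}{\theta^2}
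\ge\frac{1-Q_M}2 .
\]
This proves the lemma.

Applied to $m^\circ$, with Eqs.~(\ref{inside}) and (\ref{shape}), the lemma
gives $(\star)$ in the case of Sec.~\ref{secin}. It also applies to
$m_{\zeta_\alpha}$, because $n(\zeta_\alpha)>\alpha$. There it shows that the
right-hand side of Eq.~(\ref{left}) is at least $v_*$. So $(\star)$ holds in all
cases, and we have proved:

\begin{theorem}\label{th2}
Assume (H1) and (H2), and let $\alpha,\eta>0$. W.h.p.\ every stationary state $m$
of the slow learning dynamics satisfies $\sigma^2(m)/N\ge v_*(\alpha)-\eta$.
\end{theorem}

\section{Reaching the bound}
\label{secC}

Take $\gamma_i=1$ and $g(x)=x-h_0$. Then $p=h-h_0$, and stationary states
minimize $\|h(m)-h_0\|$ exactly.

The dynamics (\ref{ode}) converges in this case. Let $m^*$ be any minimizer, and
consider the relative entropy of $\langle\cdots\rangle_{m^*}$ with respect to
$\langle\cdots\rangle_{m(\tau)}$. Its time derivative is
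\[
-\sqrt N\,[h(m)-h(m^*)]\cdot[h(m)-h_0]\le-\sqrt N\,|h(m)-h(m^*)|^2 .
\]
So some limit point of the trajectory is a minimizer. Taking that point as
$m^*$, the relative entropy decreases to zero, and $m(\tau)\to m^*$.

\subsection{$\alpha<\alpha_c$: strong initial asymmetry}

Let $h_0=0$ and $y_i=y$ for all $i$. By Eq.~(\ref{inside}),
$\sigma^2/N\to(1-Q^\circ)/2$ in probability.

Write $m_M=m_{\zeta_M,\epsilon_M}$. By Eqs.~(\ref{mmss}) and (\ref{gradT}),
$T(m_M)=0$ and $m_M$ maximizes the strongly concave functional
$T(m)+\epsilon_M\E m$. Hence $m_M$ is the unique profile of largest magnetization
$\E m$ among those with $T\ge0$. This proves uniqueness in Eq.~(\ref{mmss}) and
identifies $m_M$ with the MMSS of Ref.~\cite{MC}.

The definition of $m^\circ$ gives $\E m^\circ\ge\E m_M-(\log2)/y$. By strong
concavity $m^\circ\to m_M$ in $L^2$ as $y\to\infty$, so $Q^\circ\to Q_M$.

As $\alpha\to0$, Eq.~(\ref{mmss}) gives $\zeta_M\le\sqrt\alpha$ and
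$\epsilon_M=O(\sqrt{\log(1/\alpha)})$. The Gaussian density is then constant, up
to a factor $1+o(1)$, on the interval $|z+\epsilon_M|<\zeta_M$. The unfrozen
agents, a fraction $\alpha$ of the total, thus have $m$ asymptotically uniform on
$[-1,1]$. Hence $1-Q_M\sim2\alpha/3$.

\subsection{$\alpha\ge\alpha_c$: a shifted payoff}

Given any $\zeta\in(0,\zeta_\alpha]$, choose $h_0$ so that
\[
\zeta^2[1+Q(\zeta)+2h_0^2]=\alpha .
\]
At fixed $m$, the least feasible value of $\|h-h_0\|$ is
$[-T(m)]_+/\sqrt{2\alpha}$. By Eq.~(\ref{gradT}), $m_\zeta$ is the unique
maximizer of $T$, and $T(m_\zeta)=[n(\zeta)-\alpha]/\zeta\le0$. So the limit
problem has the unique minimizer
\[
m=m_\zeta,\qquad h=\Big(1-\frac n\alpha\Big)\omega x+\frac n\alpha\,h_0,
\]
for which $v=1-\Phi(\zeta)/\alpha$.

Along any minimizing sequence $Q$, $\E h$ and $\|h-h_0\|^2$ converge, and hence
so does $v$. It follows that ${\cal E}'(0)=v$. As $G_D$ is now quadratic,
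Eq.~(\ref{pert}) holds for small $\theta$ of either sign. Therefore
$\sigma^2/N\to1-\Phi(\zeta)/\alpha$ in probability. The choice
$\zeta=\zeta_\alpha$ is the linear game, and $\zeta=\zeta_*$ is available when
$\alpha>\alpha_*$. Collecting the cases:

\begin{theorem}\label{th3}
Let $\gamma_i=1$, $y_i=y$ and $g(x)=x-h_0$. The slow learning dynamics converges
to a stationary state, whose volatility has the following limits in probability.
\begin{enumerate}
\item If $\alpha<\alpha_c$ and $h_0=0$, then $\sigma^2/N\to v_*(\alpha)$ when
$N\to\infty$ and then $y\to\infty$. Moreover $v_*(\alpha)\sim\alpha/3$ as
$\alpha\to0$.
\item If $\alpha\ge\alpha_c$ and $h_0=0$, then
$\sigma^2/N\to1-\Phi(\zeta_\alpha)/\alpha$. This equals $v_*(\alpha)$ if and only
if $\alpha\le\alpha_*$.
\item If $\alpha>\alpha_*$ and $h_0^2=(\alpha-\alpha_*)/(2\zeta_*^2)$, then
$\sigma^2/N\to1-\Phi_*/\alpha=v_*(\alpha)$.
\end{enumerate}
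\end{theorem}

The shifted game is an El Farol problem whose comfort level does not match the
mean of the strategies, as studied in Ref.~\cite{CMO}. Here the volatility is
still measured from the unshifted level $A=0$. The shift increases the first
term of Eq.~(\ref{s2b}). It also makes agents more decided, which reduces the
second term. Above $\alpha_*$ the second effect wins.

\section{Conclusions}

Marsili and Challet obtained their lowest volatility curve from one payoff and
one family of initial conditions. We have shown that, for $\alpha\le\alpha_*$, it
is the infimum over all slow learning stationary states allowed by (H1) and (H2).
Above $\alpha_*$ it can be lowered, by an amount which we have determined
exactly. Since $\Phi(\infty)=1$, the best payoff in this class multiplies the
gain over coin tossing by $\Phi_*\simeq1.066$ at large $\alpha$.

At small $\alpha$ the law $\sigma^2\propto P$ of the MMSS cannot be improved by
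any common payoff rule, as long as initial scores and learning rates ignore
$\Omega$. Fast learning and full knowledge of the strategies by whoever sets the
payoff can gain at most a factor $\pi e^2/3\simeq7.74$ as $\alpha\to0$.

We have not determined the best constant in Theorem~\ref{th1}, which lies between
$1/(\pi e^2)$ and $1/3$. Nor do we know whether Theorem~\ref{th2} remains true at
finite learning rates.

\appendix

\section{Thin tiles}
\label{appA}

We prove Lemma~\ref{lem1}. Put
\[
j=\lceil N^{3/4}\rceil,\qquad k=\lceil\log N\rceil,\qquad
\ell=\lceil N/\sqrt{\log k}\,\rceil,\qquad\varepsilon_N=e^{-N^{1/8}} .
\]
For small $\alpha$, the matrix $\Xi$ has the following four properties w.h.p.

\medskip
(a) {\em If $x\in[-1,1]^N$ has at most $d$ nonzero entries, $1\le d\le N$, then
$|\Xi x|^2\le Cd\,[P+d\log(eN/d)]$.}

By convexity it suffices to consider the at most $(2eN/d)^d$ vectors with $d$
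entries $\pm1$ and all others zero. For each of them
$\E\exp(|\Xi x|^2/4d)\le2^{P/2}$. Markov's inequality and a union bound give (a).

\medskip
(b) {\em $\sum_i|\xi_i\cdot u|\ge N|u|/4$ for all $u$.}

Khintchine's inequality gives $\E|\xi_i\cdot u|\ge|u|/2$. So for a fixed unit
vector the sum exceeds $N/3$, except with probability $e^{-N/C}$. By (a) the sum
is $CN$-Lipschitz in $u$. A net of $C^P$ points gives (b) when $\alpha$ is small.

\medskip
(c) {\em Every set of $P$ agents contains $P-j$ whose vectors span a
parallelotope of $(P-j)$-dimensional volume at least
$\prod_{d=j+1}^P(1-\delta)\sqrt{d/2}$.}

Examine the agents of a fixed set in order, and stop when $P-j$ have been kept.
Keep $\xi_i$ if its distance from the span of those already kept is at least
$(1-\delta)\sqrt{d/2}$, where $d>j$ is the codimension of that span. Given the
earlier vectors, this distance has mean square $d/2$. It is a convex 1-Lipschitz
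function of independent bounded variables, so it has sub-Gaussian tails with
absolute constants \cite{Tal} (this use of concentration is as in
Ref.~\cite{TV}). Each rejection thus has conditional probability at most
$Ce^{-\delta^2j/C}$. The procedure fails only after more than $j$ rejections.
Summed over all sets, this has probability at most
$4^N(Ce^{-\delta^2j/C})^j\to0$.

\medskip
(d) {\em If $u$ has $k$ coordinates of modulus at least one, then fewer than
$P+\ell$ agents have $|\xi_i\cdot u|\le1$.}

We use a sample compression argument \cite{FW}. If (d) fails, there are a set $S$
of $P+\ell$ agents, a set $I$ of $k$ patterns and signs $\nu_\mu$ such that
\[
\{u:\ |\xi_i\cdot u|\le1\text{ for }i\in S,\quad\nu_\mu u^\mu\ge1\text{ for }\mu\in I\}
\]
is not empty. By the optimality conditions and Carath\'eodory's theorem, its
point $u_*$ of least norm is unchanged when $S$ is replaced by a suitable subset
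$S_0$ of size $P$.

Fix $(S,S_0,I,\nu)$. The point $u_*$ defined by $S_0$ is independent of the
other $\ell$ agents of $S$. For each of them $\xi_i\cdot u_*$ is a sum of fair
signs in which $2k$ coefficients have modulus at least $1/2$. By the
Littlewood--Offord bound of Erd\H os \cite{Erd}, it lies in $[-1,1]$ with
probability at most $C/\sqrt k$. The union bound is $3^{N+P}(C/\sqrt k)^\ell\to0$.

\medskip
From now on $\Xi$ satisfies (a)--(d), and $b$ is generic. Let $s$ be a cell with
$|\Xi s|<N/4$. Its region in $\R^P$ is bounded, because a direction $u$ of
recession would give $u\cdot\Xi s=\sum_i|\xi_i\cdot u|\ge N|u|/4$. Fix a linear
height function in general position, and let $c_B$ be the lowest vertex of the
region. Of the $2^P$ regions around a vertex only one has it as its lowest point.
So the map $s\mapsto B$ is injective.

We now exchange $B$ for a basis with a large tile. Start at $c=c_B$, with the
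$P-j$ agents of $B$ provided by (c). At each stage let $E$ be the span of the
current agents, and call agent $i$ {\em far} if
${\rm dist}(\xi_i,E)>\varepsilon_N$. Repeat the following step $j$ times.
\begin{quote}
If $E^\perp$ contains a nonzero integer vector of norm less than
$1/\varepsilon_N$, let $u$ be one; we call this an {\em integer step}. Otherwise
let $u$ be any nonzero vector in $E^\perp$. Move $c$ to the nearest point of the
line $c+\R u$ which lies on the hyperplane of a far agent, and add that agent.
\end{quote}
The move may have length zero. It is always possible, because by (b) some agent
has $|\xi_i\cdot u|\ge|u|/4$, and this agent is far. The point $c$ stays on the
hyperplanes of all current agents. We therefore end at the vertex of a basis,
which we call $B(s)$.

Each added vector contributes a factor at least $\varepsilon_N$ to the
determinant. By (c) and Stirling's formula,
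\[
\vol Z_{B(s)}\ge2^P\varepsilon_N^{\,j}\prod_{d=j+1}^P(1-\delta)\sqrt{d/2}
\ge e^{-o(N)}(1-\delta)^P(2P/e)^{P/2}.
\]
This is the first assertion of the lemma. The bases $B$ and $B(s)$ share at least
$P-j$ agents, so at most $N^{2j}=e^{o(N)}$ cells have the same $B(s)$. This is
the third.

For the second, we show that at most $\ell$ of the inequalities
$s_i(b_i+\xi_i\cdot c)\ge0$ fail at the end. All of them hold at the start. A
step never crosses the hyperplane of a far agent. In an integer step, an agent
which is not far has $|\xi_i\cdot u|<1$, hence $\xi_i\cdot u=0$, so no
hyperplane is crossed at all.

Suppose then that some step is not an integer step. Since $E$ grows, the last
step is not one either. At that step $E$ is a hyperplane; let $u$ be its unit
normal. Every agent whose inequality fails was not far at some step, and
therefore has $|\xi_i\cdot u|\le\varepsilon_N$.

We claim that the set $I=\{\mu:|u^\mu|\ge\varepsilon_N\}$ has at least $k$
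elements. Suppose not. Let $M$ be the matrix whose rows are the $P-1$ vectors
spanning $E$, restricted to $I$. Then $|u_I|\ge1/2$ and
$|Mu_I|\le P^{3/2}\varepsilon_N$. If $M$ had full column rank, it would contain
an invertible $|I|\times|I|$ matrix with entries $0,\pm1$. The least singular
value of such a matrix is at least $k^{-k}$, which exceeds
$2P^{3/2}\varepsilon_N$ for large $N$. So $M$ has a kernel. By Cramer's rule the
kernel contains a nonzero integer vector with entries at most $k!$ in modulus.
Extended by zeros, this vector lies in $E^\perp$ and has norm below
$1/\varepsilon_N$, a contradiction.

We may thus apply (d) to $u/\varepsilon_N$. Fewer than $P+\ell$ agents have
$|\xi_i\cdot u|\le\varepsilon_N$. Among them are the $P-1$ which span $E$, whose
inequalities hold. So at most $\ell$ inequalities fail.

Changing at most $\ell=o(N)$ signs of $s$ therefore gives a point of $Z_{B(s)}$.
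By (a) this moves $\Xi s$ by $o(N)$, and the tile has diameter at most
$CP\sqrt{\log(1/\alpha)}$. The second assertion follows.

\section{Gaussian comparison}
\label{appB}

We prove Lemma~\ref{lem2}. Write $h(m)={\bf a}\pi/\sqrt N$, where ${\bf a}$ is
the $P\times2N$ matrix of strategies and $\pi_{\pm,i}=(1\pm m_i)/2$. We use two
published results.

{\em Universality} (Ref.~\cite{HS}, Theorem 2.3 of the arXiv version). Consider
the minimum of $\ovl{F({\bf a}\pi/\sqrt N)}+f_N(\pi)$ over an arbitrary subset of
a fixed cube, where the $f_N$ are uniformly equicontinuous in the supremum norm.
Suppose that $F\ge0$ grows polynomially and is a uniform limit of $C^3$ functions
whose first three derivatives are bounded by polynomials, of fixed degree, in the
function itself. Let the entries of ${\bf a}$ be independent, with mean zero,
unit variance and bounded moments. Then expectations of smooth test functions of
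the minimum change by $o(1)$ when ${\bf a}$ is replaced by a standard Gaussian
matrix.

Our $F$ qualifies after adding a constant. Its Gaussian mollifications converge
uniformly and have bounded second and third derivatives, and $|F'|\le C(1+F)$.
So we may take ${\bf a}$ Gaussian.

{\em Min-max comparison} \cite{Gordon,TOH}. Let $\pi$ and $u$ range over compact
sets, let $\Theta$ be continuous, and let $x$ and $z'$ be independent standard
Gaussian vectors. Put
\[
M_1=\min_\pi\max_u\,[u\cdot{\bf a}\pi+\Theta(\pi,u)],\qquad
M_2=\min_\pi\max_u\,[\,|\pi|\,x\cdot u-|u|\,z'\cdot\pi+\Theta(\pi,u)].
\]
Then ${\rm Prob}\{M_1<t\}\le2\,{\rm Prob}\{M_2\le t\}$ for all $t$. If the sets
are convex and $\Theta$ is convex in $\pi$ and concave in $u$, then also
${\rm Prob}\{M_1>t\}\le2\,{\rm Prob}\{M_2\ge t\}$.

Choose $C_0$ so that the ball $\|h\|\le C_0$ contains all feasible $h$ and,
w.h.p., all $h(m)$. Let $L$ exceed the Lipschitz constant of $\ovl{F(h)}$ on this
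ball. By the minimax theorem,
\[
\ovl{F(h(m))}=\max_{\|u\|\le L}\ \min_{\|h\|\le C_0}\
\ovl{F(h)+u\,[h(m)-h]} .
\]
Our minimum is therefore a constant multiple of a quantity $M_1$. The convexity
conditions hold if $f$ is convex in $m$.

To evaluate $M_2$, note that $|\pi|^2=N\omega^2$ and
$z'\cdot\pi=z\cdot m/\sqrt2+o(N)$. Here $z_i=(z'_{+,i}-z'_{-,i})/\sqrt2$ are
standard Gaussians and the error does not depend on $m$. Put $\chi=z\cdot m/N$.
For $\chi\ge0$ the minimax theorem shows that the function of $m$ minimized in
$M_2$ is, after the same normalization and up to $o(1)$,
\begin{equation}
\min_{\|h\|\le C_0}\Big\{\ovl{F(h)}+
L\Big[\|h-\omega x\|-\frac{\chi_+}{\sqrt{2\alpha}}\Big]_+\Big\}
+\frac1N\sum_if(\gamma_i,y_i,m_i).\label{ao}
\end{equation}
For $\chi<0$ that function is at least (\ref{ao}), and exceeds it by at most
$CL|\chi|$.

The expression to be minimized depends only on the empirical laws of
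$(\gamma_i,y_i,z_i,m_i)$ and $(x^\mu,h^\mu)$. The marginals of
$(\gamma_i,y_i,z_i)$ and of $x^\mu$ converge, together with their second moments.

For the upper bound, fix a feasible pair. Couple the $(\gamma_i,y_i)$ to
independent copies of $(\gamma,y)$, suitably reordered, with mean distance
$o(1)$. Draw $m_i$ and $h^\mu$ from the conditional laws of the pair. By the law
of large numbers, (\ref{ao}) is at most the cost of the pair plus $o(1)$.

For the lower bound, take weak limit points of the empirical laws of minimizers,
first as $N\to\infty$ and then as $L\to\infty$. By Fatou's lemma the cost does
not increase in the limit, and the limit satisfies Eq.~(\ref{feas}) with $\chi_+$
in place of $\chi$. If $\chi<0$, resample $z$ independently of $(\gamma,y,m)$.
This makes $\chi=0$ and leaves the cost unchanged. In either case we obtain a
feasible pair.

The two comparison inequalities now give the two assertions of the lemma.

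\end{document}
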